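\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, mathtools, enumerate, cite, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ave}{\mathrm{ave}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A Short Proof of Quantized Self-triggered Consensus]
{A Short Proof of Wakaiki's Theorem on Self-triggered Consensus
with Quantized Relative States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits a theorem of Wakaiki on single-integrator agents over
a connected undirected graph, which sample their relative states at
self-triggered times through a finite-level quantizer with shrinking range.
Given a bound on the initial disagreement and explicit conditions on the
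design parameters, the theorem states that the quantizer never saturates and
that consensus is reached exponentially. We prove it with the same hypotheses
and constants by applying the variation-of-constants formula once, from time
zero to the first saturated sample. The auxiliary semi-norm and the merged
sequence of sampling times on which the original proof rests are not needed.
\end{abstract}

\maketitle

\section{Introduction}
Single integrators coupled through the Laplacian of a connected undirected
graph reach agreement exponentially fast~\cite{OlfatiSaber2004}. A digital
implementation perturbs this protocol in two ways. First, the states are
measured only at isolated instants, which may be selected by an event-triggering
or self-triggering rule~\cite{Dimarogonas2012, Seyboth2013, Fan2015};
see~\cite{Nowzari2019} for a survey. Second, a measurement takes only finitely
many values. Exact agreement can still be approached by zooming in, that is, by
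shrinking the range of the quantizer~\cite{Brockett2000, Carli2009, Li2011}.
One must then show that the measured signal stays in this range.

Wakaiki~\cite{Wakaiki2024} designed a zooming quantizer together with a
self-triggering rule for agents that sense only relative states. His main
result, \cite[Theorem~4.6]{Wakaiki2024}, concerns connected undirected graphs
with a known bound on the initial disagreement. It gives conditions on the
parameters under which no measurement is saturated and the disagreement decays
at the zooming rate. (Statement numbers refer to the arXiv version.)

This paper makes two contributions.

1. We give a short, self-contained proof of that theorem, with its hypotheses,
decay rate, and constants unchanged; see Theorem~\ref{thm:main}.

2. The design involves a constant $\Gamma_\infty$ that measures the overshoot of
the Laplacian flow. Our proof that it is finite gives
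$\Gamma_\infty \leq \sqrt{N-1}$ for connected undirected graphs with $N$ vertices,
in place of the bound $N-1$ in \cite[Proposition~4.10]{Wakaiki2024}.

Let us compare our argument with that of~\cite{Wakaiki2024}, which is the only
earlier proof known to us. There, the sampling times of all agents are merged into one
sequence, and the state estimate is restarted at each of its terms. In the
maximum norm, every restart would cost a factor $\Gamma_\infty$. A semi-norm in
which the Laplacian flow contracts is constructed to avoid this loss. Our
observation is that no restart is necessary. Until a sample is saturated, the
perturbation of the ideal protocol is bounded by a known function of time, with
no reference to the state. A single integral from time zero then shows that the
first saturated sample would lie in the quantization range, which is absurd.
Table~\ref{table:comparison} lists what is removed and what remains.

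\begin{table}[b]
\renewcommand{\arraystretch}{1.2}
\caption{Ingredients of the two proofs.}
\label{table:comparison}
\centering\small
\begin{tabular}{l|ll}
 & In \cite{Wakaiki2024} & Here \\ \hline
Contractive semi-norm & Lemmas 3.1 and 4.2 & Not needed \\
Merged sampling sequence & Proposition 3.3 & Not needed \\
State estimate & Induction in Lemma 4.3 & One integral, \eqref{eq:key} \\
Sampling, quantization errors & Within Lemma 4.3 &
 \eqref{eq:f_bound} and \eqref{eq:w_bound} \\
Finiteness of $\Gamma_\infty$ & Lemma 4.1 & Lemma \ref{lem:Gamma} \\
Lambert $W$-function & Lemma 4.4 & Lemma \ref{lem:W}
\end{tabular}
\end{table}

The tools are not new. Seyboth, Dimarogonas, and
Johansson~\cite{Seyboth2013} combined the variation-of-constants formula with
exponentially decaying thresholds for event-triggered consensus without
quantization. Deducing that a sample is unsaturated because all earlier ones are
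is the usual way to analyze zooming quantizers; see~\cite{Carli2009, Li2011} for
discrete-time consensus. The model, the parameter conditions, and the bounds on
the sampling and quantization errors are due to Wakaiki. We derive these bounds
again, from a pointwise bound on the inputs, so that no result
of~\cite{Wakaiki2024} is assumed.

Section~\ref{sec:model} describes the closed-loop system, and
Section~\ref{sec:prelim} bounds $\Gamma_\infty$. The theorem is stated and proved in
Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} gives a brief summary.

Notation: We write $\mathbb{N}_0 \coloneqq \{0,1,2,\dots\}$, and the infimum of the
empty set is $\infty$. The symbol $\|\cdot\|_\infty$ stands for the maximum norm of
a vector and for the induced matrix norm, which is the largest absolute row sum.
The vector $\one \in \mathbb{R}^N$ has all entries equal to one, and
$\ave(v) \coloneqq \one^\top v/N$. The Lambert function $W$ is the inverse of the
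increasing bijection $y \mapsto ye^y$ of $[0,\infty)$.

\section{System Model}
\label{sec:model}
We recall the setting of \cite[Section~2]{Wakaiki2024}.

\subsection{Multi-agent system}
Let $G$ be a simple undirected graph on $\mathcal{N} \coloneqq \{1,\dots,N\}$, where
$N \geq 2$. Vertex $i$ has neighbor set $\mathcal{N}_i$ and degree $d_i$. The
Laplacian $L$ acts by $(Lv)_i = \sum_{j \in \mathcal{N}_i}(v_i - v_j)$, and
$\lambda_2(L)$ is its second smallest eigenvalue. Agent~$i$ has a scalar state
$x_i$ and a scalar input $u_i$. In vector form,
\[
\dot x(t) = u(t), \qquad x(0) = x_0 \in \mathbb{R}^N.
\]

\begin{assumption}
\label{assump:model}
The graph $G$ is connected, and the agents are given a number $E_0 > 0$ with
$\|x_0 - \ave(x_0)\one\|_\infty \leq E_0$.
\end{assumption}

\begin{definition}
\label{def:consensus}
\emph{Exponential consensus with decay rate $\omega > 0$} means that
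$|x_i(t) - x_j(t)| \leq \Omega E_0 e^{-\omega t}$ for all $t \geq 0$ and
$i,j \in \mathcal{N}$, with a constant $\Omega$ that does not depend on $E_0$.
\end{definition}

\subsection{Quantization scheme}
Fix an odd number $R$ of levels. For $E > 0$, the quantizer $Q_{E,R}$ rounds
$z \in [-E,E]$ to the nearest integer multiple of $2E/R$, with ties broken toward
zero. We use only the properties
\begin{equation}
\label{eq:Q}
\big|Q_{E,R}[z]\big| \leq E
\quad\text{and}\quad
\big|z - Q_{E,R}[z]\big| \leq \frac{E}{R}
\qquad \text{for } |z| \leq E.
\end{equation}
For $|z| > E$, we assign arbitrary values to $Q_{E,R}[z]$ so that the closed loop is
always defined. Under the hypotheses of Theorem~\ref{thm:main}, these values are
never used.

The agents share a range $E(t) > 0$, specified in \eqref{eq:E} below. Agent~$i$
samples at times $0 = t_0^i < t_1^i < \cdots$ and holds the input
\begin{equation}
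\label{eq:u}
u_i(t) = -\sum_{j \in \mathcal{N}_i}
Q_{E(t_k^i),R}\big[x_i(t_k^i) - x_j(t_k^i)\big],
\qquad t_k^i \leq t < t_{k+1}^i.
\end{equation}
We call its $k$-th sample \emph{unsaturated} if
\begin{equation}
\label{eq:unsat}
|x_i(t_k^i) - x_j(t_k^i)| \leq E(t_k^i) \qquad \text{for all } j \in \mathcal{N}_i,
\end{equation}
and \emph{saturated} otherwise. The sum in \eqref{eq:u} is sent to the neighbors
without error. A known bound on the degrees is assumed in~\cite{Wakaiki2024} in
order to encode this sum; it plays no role below.

\subsection{Triggering mechanism}
From its own input and those of its neighbors, agent~$i$ can evaluate
\begin{equation}
\label{eq:f}
f_k^i(\tau) \coloneqq \sum_{j \in \mathcal{N}_i}
\int_{t_k^i}^{t_k^i+\tau} \big(u_i(s) - u_j(s)\big)\,ds
= \big(Lx(t_k^i+\tau) - Lx(t_k^i)\big)_i.
\end{equation}
Given $\delta_i > 0$ and $0 < \tau_{\min}^i \leq \tau_{\max}^i$, it takes its next
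sample at
\begin{equation}
\label{eq:trigger}
\begin{aligned}
t_{k+1}^i &\coloneqq t_k^i + \min\{\tau_k^i,\,\tau_{\max}^i\}, \quad\text{where}\\
\tau_k^i &\coloneqq \inf\big\{\tau \geq \tau_{\min}^i :
|f_k^i(\tau)| \geq \delta_i E(t_k^i+\tau)\big\}.
\end{aligned}
\end{equation}
Whether agent~$i$ samples at time $t$ depends only on the trajectory up to $t$, and
its samples are at least $\tau_{\min}^i$ apart. Thus every bounded interval contains
finitely many sampling times, and $x$ is a well-defined, continuous, piecewise
affine function on $[0,\infty)$.

\section{Preliminaries}
\label{sec:prelim}
For connected $G$ we have $\lambda_2(L) > 0$. Fix $0 < \gamma \leq \lambda_2(L)$ and put
\begin{equation}
\label{eq:Gamma}
P(t) \coloneqq e^{-Lt} - \frac{1}{N}\one\one^\top,
\qquad
\Gamma_\infty \coloneqq \sup_{t \geq 0}\, e^{\gamma t}\|P(t)\|_\infty.
\end{equation}

\begin{lemma}
\label{lem:Gamma}
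If $G$ is connected, then $0 < \Gamma_\infty \leq \sqrt{N-1}$.
\end{lemma}

\begin{proof}
The $i$-th row of the symmetric matrix $P(t)$ is the transpose of
$e^{-Lt}(e_i - \one/N)$, where $e_i$ is the $i$-th unit vector. The vector
$e_i - \one/N$ is orthogonal to $\one$, so this row has Euclidean length at most
$e^{-\lambda_2(L)t}\sqrt{1 - 1/N}$. By the Cauchy--Schwarz inequality,
$\|P(t)\|_\infty \leq \sqrt{N-1}\,e^{-\gamma t}$. Finally, $P(0) \neq 0$.
\end{proof}

\section{Consensus Analysis}
\label{sec:analysis}
We first remove the Lambert function from the parameter conditions
of~\cite{Wakaiki2024} and then prove the theorem.

\subsection{Quantization range and design parameters}
For $\omega > 0$, the range is
\begin{equation}
\label{eq:E}
E(t) \coloneqq 2\Gamma_\infty E_0 e^{-\omega t}.
\end{equation}
With the abbreviations
\[
c_i \coloneqq d_i^2 + \sum_{j \in \mathcal{N}_i} d_j e^{\omega\tau_{\max}^j},
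\qquad
\xi_i \coloneqq \frac{2\Gamma_\infty d_i}{R},
\qquad
\eta_i \coloneqq \gamma - 2\Gamma_\infty\delta_i,
\]
the upper limits imposed in~\cite{Wakaiki2024} on $\tau_{\min}^i$ and $\omega$ are
\[
\tilde\tau_{\min}^i \coloneqq \frac{1}{\omega}W\!\left(\frac{\omega\delta_i}{c_i}\right),
\qquad
\tilde\omega \coloneqq \min_{i \in \mathcal{N}}
\left\{\eta_i -
\frac{W\big(\xi_i\tau_{\max}^i e^{\eta_i\tau_{\max}^i}\big)}{\tau_{\max}^i}\right\}.
\]

\begin{lemma}
\label{lem:W}
If $0 < \omega \leq \tilde\omega$ and $0 < \tau_{\min}^i \leq \tilde\tau_{\min}^i$, then
\begin{align}
c_i\,\tau_{\min}^i\, e^{\omega\tau_{\min}^i} &\leq \delta_i, \label{eq:dwell}\\
\delta_i + \frac{d_i e^{\omega\tau_{\max}^i}}{R}
&\leq \frac{\gamma - \omega}{2\Gamma_\infty}. \label{eq:rate}
\end{align}
\end{lemma}

\begin{proof}
Apply the increasing map $y \mapsto ye^y$ to the inequalities
\[
\omega\tau_{\min}^i \leq W(\omega\delta_i/c_i),
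\qquad
W\big(\xi_i\tau_{\max}^i e^{\eta_i\tau_{\max}^i}\big) \leq (\eta_i - \omega)\tau_{\max}^i,
\]
all of whose sides are nonnegative. The first becomes \eqref{eq:dwell}. The second
becomes $\xi_i e^{\omega\tau_{\max}^i} \leq \eta_i - \omega$, which is \eqref{eq:rate}.
\end{proof}

\subsection{Main result}
The following conditions are those of \cite[Assumption~4.5]{Wakaiki2024}.

\begin{assumption}
\label{assump:param}
The range is given by \eqref{eq:E}, and for every $i \in \mathcal{N}$,
\begin{enumerate}[\upshape a)]
\item $\delta_i + d_i/R < \gamma/(2\Gamma_\infty)$;
\item $0 < \tau_{\min}^i \leq \min\{\tilde\tau_{\min}^i,\,\tau_{\max}^i\}$;
\item $0 < \omega \leq \tilde\omega$.
\end{enumerate}
\end{assumption}

Condition a) serves only to make c) feasible: it says that $\xi_i < \eta_i$, which
gives $\tilde\omega > 0$ because $W$ is strictly increasing.

\begin{theorem}[{Wakaiki \cite[Theorem~4.6]{Wakaiki2024}}]
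\label{thm:main}
Under Assumptions~\ref{assump:model} and~\ref{assump:param}, the condition
\eqref{eq:unsat} holds for all $i \in \mathcal{N}$ and $k \in \mathbb{N}_0$, and
\[
|x_i(t) - x_j(t)| \leq 2\Gamma_\infty E_0 e^{-\omega t}
\qquad \text{for all } t \geq 0 \text{ and } i,j \in \mathcal{N}.
\]
In particular, the agents reach exponential consensus with decay rate $\omega$.
\end{theorem}

\begin{proof}
Let $T$ be the earliest time at which some agent takes a saturated sample, with
$T \coloneqq \infty$ if there is none. This is well defined because sampling times do
not accumulate. Put $w \coloneqq u + Lx$, so that $\dot x = -Lx + w$.

\emph{Step 1: the perturbation before time $T$.}
Fix $i \in \mathcal{N}$ and $t \in [0,T)$, and write $t = t_k^i + \tau$ with
$t_k^i \leq t < t_{k+1}^i$. We claim that
\begin{equation}
\label{eq:f_bound}
|f_k^i(\tau)| \leq \delta_i E(t).
\end{equation}
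If $\tau \geq \tau_{\min}^i$, this follows from \eqref{eq:trigger}, since
$\tau < \tau_k^i$. Suppose that $\tau < \tau_{\min}^i$. At any time
$s \in [t_k^i,t]$, each agent~$j$ holds an unsaturated sample taken no earlier than
$t_k^i - \tau_{\max}^j$. Hence \eqref{eq:Q} and \eqref{eq:u} give
\[
|u_i(s)| \leq d_i E(t_k^i),
\qquad
|u_j(s)| \leq d_j e^{\omega\tau_{\max}^j}E(t_k^i).
\]
Inserting these bounds into \eqref{eq:f}, we get
$|f_k^i(\tau)| \leq c_i\tau E(t_k^i) = c_i\tau e^{\omega\tau}E(t)$, and the claim
follows from \eqref{eq:dwell}.

By \eqref{eq:u} and \eqref{eq:f}, $w_i(t) = f_k^i(\tau) + w_i(t_k^i)$. The last term is
a sum of $d_i$ quantization errors, each of size at most
$E(t_k^i)/R \leq e^{\omega\tau_{\max}^i}E(t)/R$. Therefore, by \eqref{eq:f_bound} and
\eqref{eq:rate},
\begin{equation}
\label{eq:w_bound}
\|w(t)\|_\infty \leq \frac{\gamma - \omega}{2\Gamma_\infty}\,E(t)
\qquad \text{for } 0 \leq t < T.
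\end{equation}

\emph{Step 2: the state up to and including time $T$.}
By variation of constants, $x(t) = e^{-Lt}x_0 + \int_0^t e^{-L(t-s)}w(s)\,ds$. Since
$e^{-Lt}\one = \one$, this vector differs by a multiple of $\one$ from
\[
y(t) \coloneqq P(t)\big(x_0 - \ave(x_0)\one\big) + \int_0^t P(t-s)w(s)\,ds.
\]
Thus $|x_i(t) - x_j(t)| \leq 2\|y(t)\|_\infty$ for all $i,j \in \mathcal{N}$. For every
finite $t \leq T$, Assumption~\ref{assump:model}, \eqref{eq:Gamma}, and
\eqref{eq:w_bound} now give
\begin{equation}
\label{eq:key}
|x_i(t) - x_j(t)|
\leq e^{-\gamma t}\left(E(0) + \int_0^t (\gamma - \omega)e^{\gamma s}E(s)\,ds\right)
= E(t),
\end{equation}
because the integrand is the derivative of $e^{\gamma s}E(s)$.

If $T$ were finite, then \eqref{eq:key} at $t = T$ would show that every sample taken
at time $T$ is unsaturated, contrary to the choice of $T$. Hence $T = \infty$, and
\eqref{eq:key} holds for all $t \geq 0$.
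\end{proof}

\begin{remark}
The proof uses the quantizer only through \eqref{eq:Q},
Assumption~\ref{assump:param}.a)--c) only through \eqref{eq:dwell} and
\eqref{eq:rate}, and the definition of $\Gamma_\infty$ only through
$\|P(t)\|_\infty \leq \Gamma_\infty e^{-\gamma t}$. By Lemma~\ref{lem:Gamma}, one may
therefore replace $\Gamma_\infty$ by $\sqrt{N-1}$ throughout the design.
\end{remark}

\begin{remark}
Directed graphs are left as future work in~\cite{Wakaiki2024}. Our argument uses
the symmetry of $L$ only in Section~\ref{sec:prelim}, and so it covers the following
case. Let $\mathcal{N}_i$ be the set of agents that agent~$i$ measures and receives
data from, let $d_i \coloneqq |\mathcal{N}_i|$, and suppose that some vertex can be
reached from every other along arcs $i \to j$ with $j \in \mathcal{N}_i$. Then $0$ is
a simple eigenvalue of $L$, and all other eigenvalues have positive real
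parts~\cite{Ren2005}. Take $\gamma > 0$ strictly below these real parts, and take
$\pi \in \mathbb{R}^N$ with $\pi^\top L = 0$ and $\pi^\top\one = 1$. If we set
$P(t) \coloneqq e^{-Lt} - \one\pi^\top$ in \eqref{eq:Gamma}, then
$0 < \Gamma_\infty < \infty$ by the Jordan decomposition, and Steps~1 and~2 apply word
for word. The conclusions of Theorem~\ref{thm:main} thus hold with the range
\eqref{eq:E}, provided that $\|x_0 - \ave(x_0)\one\|_\infty \leq E_0$ and that
\eqref{eq:dwell} and \eqref{eq:rate} hold for every $i$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
We have reduced Wakaiki's consensus theorem to two estimates. As long as no sample
is saturated, sampling and quantization perturb the Laplacian flow by at most
$(\gamma - \omega)E(t)/(2\Gamma_\infty)$. A perturbation of this size, integrated from
time zero, keeps all relative states in $[-E(t),E(t)]$. The explicit computation of
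the sampling times in \cite[Section~5]{Wakaiki2024} is a separate result, which we
have not revisited.

\end{document}
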